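# Weight, Route, Verify: Near-Minimax Preference Optimization under Known Heterogeneous Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data for Direct Preference Optimization (DPO) come from annotators of unequal reliability and limited capacity, supplemented by a few gold labels. Xie, Ma and Wang (2026) bound the clean logistic regret of posterior-corrected DPO by a term of order $n^{-1/2}$. Their correction uses the unknown clean preference probability, and they give no lower bound.

We characterize the minimax regret when the learner chooses the routing, the gold labels and the estimator. We assume linear scores in dimension $d\ge2$ with norm bound $S\ge4$, known symmetric instance-dependent flip rates with a known distribution, at most one annotator per comparison, and budgets that hold in expectation. For Bradley–Terry preferences, one convex program gives the minimax regret up to logarithmic factors, for every annotator pool, capacity, gold budget and sample size. Two rounds of data collection attain it, while the lower bound covers fully adaptive procedures. For arbitrary preferences and unrestricted dimension, a second program gives the minimax regret up to universal constants.

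In the Bradley–Terry case, a gold budget equal to the expected number of annotation errors restores the noise-free minimax rate up to logarithms. One-shot designs can be polynomially worse.

## 1 Introduction

### 1.1 Motivation and Challenge

A pipeline that trains DPO (Rafailov et al., 2023) on noisy feedback must decide who labels each comparison, which labels are checked, and how the results enter the loss. Xie, Ma and Wang (2026), henceforth XMW, place these decisions in one model. Their main training guarantee, Theorem 2, bounds the expected clean regret of posterior-corrected DPO by $C_s\sqrt{V^{\rm loc}_{\rm post}(q)/n}$, where $V^{\rm loc}_{\rm post}(q)$ is a gradient variance under the routing policy $q$.

Three difficulties remain. First, the posterior is a function of the clean preference probability $\eta$, which is the object being learned. If every annotator tosses a fair coin, the posterior equals $\eta$ and $V^{\rm loc}_{\rm post}=0$, although the labels carry no information. This variance therefore cannot measure the difficulty faced by a learner who does not know $\eta$.

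Second, known fast rates for parameter estimation under label noise pay for the smallest curvature of the logistic loss (Chowdhury et al., 2024). That curvature is exponentially small in the score range.

Third, the gold budget does not enter the bound, and no lower bound identifies a best design. XMW also leave multi-round designs as an open direction.

### 1.2 Solution and Contribution

Our method has three parts. (i) **Weighted correction** replaces the posterior by an unbiased pseudo-label and a reliability weight. (ii) **Minimax routing** obtains the routing probabilities and weights from a convex program. (iii) **Disagreement-triggered calibration** buys a gold label when an annotator contradicts a confident pilot model.

All results use bounded linear scores, known noise and expected budgets, as specified in Section 2. None of our procedures knows $\eta$.

1. For Bradley–Terry preferences, we determine the minimax regret up to logarithmic factors, both for adaptive and for one-shot procedures (Theorem 1). No coverage condition is needed, flip rates may reach $1/2$, and the constants do not depend on the number of annotators.

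2. For arbitrary preferences and unrestricted dimension, which is the generality of XMW's model, we determine the minimax regret up to universal constants (Theorem 2).

3. For Bradley–Terry preferences and one annotator with constant error rate $\varepsilon\in(0,1/2)$ who can label all $n$ comparisons, the adaptive rate with $m$ gold labels is explicit. Up to logarithms and truncation at one, it is
$$
\rho(n)+\min\Big\{S\sqrt{\frac{\nu}{n}},\ \frac{\nu e^{S}D}{n},\ \rho\Big(\frac m\varepsilon\Big)\Big\},
\qquad \rho(N)=\min\Big\{\frac DN,\frac S{\sqrt N}\Big\},
$$
where $D=d+S\sqrt d$ and $\nu=\varepsilon(1-\varepsilon)/(1-2\varepsilon)^2$. For one-shot procedures, $m/\varepsilon$ becomes $m$. This gives a setting in which two rounds achieve regret $\widetilde O(n^{-1})$ and every one-shot design has worst-case regret $\Omega(n^{-2/3})$.

Appendix A compares these results with earlier work. Appendices B–D contain the proofs.

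## 2 Preliminaries and Problem Setup

Section 2.1 defines the regret, and Section 2.2 defines the annotation protocol. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide only such constants.

### 2.1 Pairwise preferences and clean regret

A comparison $Z$ consists of a prompt and two responses. Its clean label $Y\in\{0,1\}$ has mean $\eta(Z)$ and variance $s(Z)=\eta(Z)(1-\eta(Z))$.

**Assumption 1** (Bounded linear scores). *The DPO score is $u_\theta(Z)=\langle\theta,x(Z)\rangle$, where $\|x(Z)\|_2\le1$ and $\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le S\}$, with $d\ge2$ and $S\ge4$.*

Apart from the lower limits on $d$ and $S$, this is XMW's Assumption 1, rescaled so that $S=\beta BR_\Delta$. With $\Phi(u)=\log(1+e^u)$, the clean risk and regret are
$$
R^*(\theta)=\mathbb E[\Phi(u_\theta(Z))-Yu_\theta(Z)],\qquad
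\operatorname{Reg}(\theta)=R^*(\theta)-\min_{\Theta}R^*.
$$
We write $D=d+S\sqrt d$ and $\Lambda=\log(nS)$, and use $\rho$ as defined above, with $\rho(0)=\infty$.

### 2.2 Annotators, routing and gold labels

**Assumption 2** (Known symmetric noise). *Given $(Z,Y)$, annotator $k\in\{1,\dots,K\}$ reports $\widetilde Y=1-Y$ with probability $\varepsilon_k(Z)$, and $\widetilde Y=Y$ otherwise. The learner knows the profile $V=(\varepsilon_1(Z),\dots,\varepsilon_K(Z))$ of each comparison, and the law $\mu$ of $V$.*

By reversing reports where necessary, we take $\varepsilon_k\le1/2$.

The learner sees $n$ i.i.d. comparisons, whose labels are generated independently. At each step it either routes a previously unrouted comparison to one annotator, or validates a routed comparison and observes its gold label $Y$. Comparisons may be skipped. On every instance, annotator $k$ may receive at most $B_k$ comparisons in expectation, and at most $m$ validations are allowed in expectation. The output is some $\hat\theta\in\Theta$.

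An **adaptive** procedure may base every action on all previous observations. A **one-shot** procedure fixes the assignments and probabilities $\pi_i(0),\pi_i(1)$ before seeing any label, and validates comparison $i$ with probability $\pi_i(\widetilde Y_i)$. Fixed routing and post-label validation rules of XMW's form are one-shot.

Our first theorem also uses the following model.

**Assumption 3** (Bradley–Terry preferences). *For some unknown $\theta^*\in\Theta$, $\eta(Z)=\sigma(u_{\theta^*}(Z))$, where $\sigma$ is the sigmoid.*

For $\bullet\in\{\mathrm{ad},\mathrm{os}\}$, define
$$
\mathfrak R_\bullet=\inf\,\sup\,\mathbb E\operatorname{Reg}(\hat\theta).
$$
The infimum is over adaptive or one-shot procedures, respectively. The supremum is over instances satisfying Assumptions 1–3 with the given $d,S,\mu$. Define $\mathfrak R^{\rm any}_\bullet(d)$ in the same way without Assumption 3.

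## 3 Method

Section 3.1 gives the training objective, Section 3.2 chooses the design and weights, and Section 3.3 spends the gold budget.

### 3.1 Weighted unbiased correction

Let $N=\lfloor n/128\rfloor$. From a batch of $N$ comparisons with weights $W_i\ge0$ and real pseudo-labels $\widehat Y_i$, we solve the convex problem
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\ \sum_{i=1}^N W_i\{\Phi(u_\theta(Z_i))-\widehat Y_i\,u_\theta(Z_i)\}. \tag{1}
$$
The basic pseudo-label is the unbiased correction of Natarajan et al. (2013):
$$
\widehat Y=\frac{\widetilde Y-\varepsilon}{1-2\varepsilon},\qquad
\nu(\varepsilon):=\frac{\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2}. \tag{2}
$$
Given $Z$, it has mean $\eta$ and variance $s+\nu$. Since $|\widehat Y-1/2|=\sqrt{\nu+1/4}$, it also satisfies $|\widehat Y-\eta|\le1+\sqrt\nu$. We set $\nu(1/2)=\infty$; such a pseudo-label will receive weight zero.

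### 3.2 Minimax routing

Each annotator provides two *channels*. The plain channel $a=(k,0)$ uses (2) and has $\nu_a=\nu(\varepsilon_k)$. The calibrated channel $a=(k,1)$ uses Section 3.3 and is assigned $\nu_a=0$.

A *design* is a family of measurable functions $q_a(v)\ge0$ with
$$
\sum_a q_a(v)\le1,\qquad n\,\mathbb E[q_{k0}(V)+q_{k1}(V)]\le B_k\quad\text{for all }k.
$$
The sets $\mathcal Q_{\rm ad}$ and $\mathcal Q_{\rm os}$ impose, respectively, the additional constraints
$$
n\,\mathbb E\sum_k\varepsilon_k\,q_{k1}(V)\le m,
\qquad\qquad
n\,\mathbb E\sum_k q_{k1}(V)\le m.
$$
For a regret level $y\in[0,S]$, put
$$
p(y)=e^{-S}+\frac{Dy}{S^2},\qquad
w_a(v,y)=\frac{p(y)}{\nu_a(v)+\min\{p(y),1\}},\qquad
T_q(v,y)=\sum_a q_a(v)w_a(v,y).
$$
Each $w_a$ is continuous and nondecreasing in $y$. The central quantity is
$$
\Gamma_\bullet=\max\Big\{\mathbb Ef(V):\ 0\le f\le S,\quad
n\,\mathbb E\big[f(V)\,T_q(V,f(V))\big]\le D\ \text{ for all }q\in\mathcal Q_\bullet\Big\}. \tag{3}
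$$
Informally, $f(v)$ is the regret hidden in comparisons with profile $v$, and the constraint says that no affordable design can expose it. Since $T_q(v,y)\le1+Dy/S^2$, the constant $f=\rho(n)/2$ is feasible. Hence
$$
\Gamma_\bullet\ge\rho(n)/2\ge S/(2n). \tag{4}
$$

**Proposition 1** (Design duality). *Problem (3) is convex, and*
$$
\Gamma_\bullet=\inf_{\kappa>0,\ q\in\mathcal Q_\bullet}
\Big\{\frac{\kappa D}{n}+\mathbb E\max_{0\le y\le S}\big(y-\kappa y\,T_q(V,y)\big)\Big\}. \tag{5}
$$

Choose $(\kappa,q)$ whose objective in (5) is at most $2\Gamma_\bullet$. Let $f_*(v)$ be the largest $y\in[0,S]$ with $2\kappa T_q(v,y)\le1$, or zero if there is none.

Send each comparison independently to channel $A=a$ with probability $q_a(V)$, and give it weight
$$
W=w_A(V,f_*(V)).
$$
With the remaining probability, skip it and set $W=0$. We write $O=(Z,A)$.

### 3.3 Disagreement-triggered gold calibration

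The one-shot procedure validates every comparison in a calibrated channel and sets $\widehat Y=Y$.

The adaptive procedure uses a pilot. Let $\mathcal N\subset\Theta$ be a $1/n$-net of size at most $(1+2nS)^d$, and put $M=1+d\log(1+2nS)$. If $m\ge8M$, first route a separate batch of $N$ comparisons according to $q$, without validation, and maximize the likelihood of its noisy labels over $\mathcal N$. Let $\widehat P$ be the fitted law of $\widetilde Y$ given $O$. If $m<8M$, fit no pilot.

In the training batch, a calibrated comparison with error rate $\varepsilon$ is handled by the first applicable rule.

1. If $\varepsilon\ge1/64$, validate and set $\widehat Y=Y$.
2. If there is a pilot and $\widehat P(\widetilde Y\ne b)\le8\varepsilon$ for some $b\in\{0,1\}$, validate exactly when $\widetilde Y\ne b$, and set
$$
\widehat Y=b+(1-2b)\,\frac{\mathbf 1\{\widetilde Y\ne b,\ Y\ne b\}}{1-\varepsilon}.
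$$
3. Otherwise, use (2) without validation.

## 4 Theoretical Investigation

Section 4.1 treats Bradley–Terry preferences in every dimension. Section 4.2 removes the preference model.

### 4.1 Clean preference recovery under the Bradley–Terry model

**Theorem 1** (Minimax clean regret). *Under Assumptions 1–3, for all $n,K\ge1$, all $\mu$, all budgets $B_k,m\ge0$, and $\bullet\in\{\mathrm{ad},\mathrm{os}\}$,*
$$
\frac{c}{\log(2n)}\min\{1,\Gamma_\bullet\}
\ \le\ \mathfrak R_\bullet\ \le\
C\min\{1,\ \Gamma_\bullet\log(nS)\}.
$$
*There is a universal $C_0$ such that the factor $1/\log(2n)$ can be removed whenever $S\ge C_0\log(2n)$. The lower bounds hold even if the learner knows the law of $Z$.*

The upper bound is attained by the method of Section 3, except that we output $\hat\theta=0$ when $n<128$ or $\Lambda\Gamma_\bullet>1$.

Two propositions drive the upper bound. The first shows that a calibrated channel nearly reproduces the variance of a clean label, although the design charges it only $\varepsilon_k$ units of gold.

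**Proposition 2** (Calibration). *Under Assumptions 1–3, the adaptive procedure meets all budgets. In a calibrated channel, conditionally on the pilot batch and $O$,*
$$
\mathbb E\widehat Y=\eta,\qquad |\widehat Y-\eta|\le2,\qquad
\operatorname{Var}(\widehat Y)\le3s+\chi_0(O).
$$
*Here $\chi_0\ge0$ satisfies $N\,\mathbb E\chi_0\le Cd\Lambda$, with the expectation also taken over the pilot.*

The second shows that variance proportional to $s$ costs only a fast-rate term, however small $s$ is.

**Proposition 3** (Weighted fitting). *Let Assumptions 1 and 3 hold. Let $(O_i,\widehat Y_i)_{i\le N}$ be i.i.d., let $W=W(O)\ge0$, and suppose $\xi=W(\widehat Y-\eta)$ has $\mathbb E[\xi\mid O]=0$. Suppose that, for some $\chi(O)\ge0$, each $O$ satisfies one of the following:*

*(a) $W\le1$, $|\xi|\le2$ and $\mathbb E[\xi^2\mid O]\le5Ws+\chi$;*

*(b) $W^2+\mathbb E[\xi^2\mid O]\le\chi$.*

*Write $\operatorname{kl}_\theta(Z)=\mathrm{KL}\big(\mathrm{Bern}(\eta(Z))\,\|\,\mathrm{Bern}(\sigma(u_\theta(Z)))\big)$. For the estimator (1) and an independent copy of $O$,*
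$$
N\,\mathbb E[W\operatorname{kl}_{\hat\theta}(Z)]\le C\big(D\Lambda+S\sqrt{N\,\mathbb E\chi}\big).
$$

### 4.2 Arbitrary preferences in unrestricted dimension

Put $U_q(v)=\sum_a q_a(v)/(1+\nu_a(v))$ and
$$
\Gamma_\infty=\max\Big\{\mathbb Ef(V):\ 0\le f\le S,\quad
n\,\mathbb E[f(V)^2U_q(V)]\le S^2\ \text{ for all }q\in\mathcal Q_{\rm ad}\Big\}. \tag{6}
$$

**Theorem 2** (Dimension-free minimax regret). *Under Assumptions 1–2, for all $n,K\ge1$, all $\mu$, all budgets, and $\bullet\in\{\mathrm{ad},\mathrm{os}\}$,*
$$
c\min\{1,\Gamma_\infty\}\le\sup_{d\ge2}\mathfrak R^{\rm any}_\bullet(d)\le C\min\{1,\Gamma_\infty\}.
$$

To compare this with XMW's bound, note that $1/(1+\nu(\varepsilon))\ge(1-2\varepsilon)^2$. For any feasible routing policy $q(k\mid V)$, Cauchy–Schwarz in (6) gives
$$
\Gamma_\infty\le\frac{S}{\sqrt n}
\left(\mathbb E\,\frac1{\sum_k q(k\mid V)(1-2\varepsilon_k)^2}\right)^{1/2}. \tag{7}
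$$
A routing-dependent $n^{-1/2}$ guarantee therefore holds without knowledge of the posterior. Theorem 2 remains sharp when the right side of (7) is infinite.

## 5 Consequences for Annotation Design

**Corollary 1** (Gold needed for the noise-free rate). *Suppose some routing policy labels every comparison within the capacities and has average error rate $\bar\varepsilon>0$. Then*
$$
\rho(n)/2\le\Gamma_{\rm ad}\le\rho(\min\{n,m/\bar\varepsilon\}).
$$

*Proof.* Average the policy given $V$, and use its calibrated channels with probability $\gamma=\min\{1,m/(n\bar\varepsilon)\}$. This design lies in $\mathcal Q_{\rm ad}$ and has $T_q=\gamma\max\{1,p\}$. Every feasible $f$ therefore satisfies $n\gamma\,\mathbb Ef\le D$ and $n\gamma\,\mathbb Ef^2\le S^2$, so $\mathbb Ef\le\rho(n\gamma)$. The lower bound is (4). ∎

The same proof with $\gamma=1$ gives $\Gamma_{\rm ad}\asymp\rho(n)$ for noise-free labels. Under Assumptions 1–3, a gold budget of $n\bar\varepsilon$ thus restores the noise-free rate up to logarithms.

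**Corollary 2** (One annotator). *Let $K=1$, $B_1=n$ and $\varepsilon_1\equiv\varepsilon\in(0,1/2)$, and write $\nu=\nu(\varepsilon)$. Then*
$$
\Gamma_{\rm ad}\asymp\min\left\{S,\ \rho(n)+\min\Big\{S\sqrt{\nu/n},\ \nu e^SD/n,\ \rho(m/\varepsilon)\Big\}\right\}.
$$
*The formula for $\Gamma_{\rm os}$ has $\rho(m)$ in place of $\rho(m/\varepsilon)$.*

*Proof.* Here $f$ is a number $y$. The largest calibrated fraction is $\gamma=\min\{1,m/(n\varepsilon)\}$, or $\min\{1,m/n\}$ in the one-shot case. We have
$$
\max_qT_q\asymp\max\{w_{10},\gamma w_{11}\},\qquad
w_{10}\asymp\min\{p/\nu,w_{11}\},\qquad
w_{11}\asymp\max\{1,Dy/S^2\}.
$$
Up to constants, $nyw_{11}\le D$ means $y\le\rho(n)$, and $n\gamma yw_{11}\le D$ means $y\le\rho(n\gamma)$. Likewise, $nyp/\nu\le D$ means $y\le\min\{S\sqrt{\nu/n},\nu e^SD/n\}$. Combining these thresholds with $y\le S$ gives the formula. ∎

We record three consequences under Assumptions 1–3.

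**Result 1: noise changes the rate already in two dimensions.** In Corollary 2, fix $\varepsilon$, and take $d=2$, $m=0$ and $C\log(2n)\le S\le\sqrt n$ with $C$ large. Theorem 1 and (7) show that the minimax regret has order $S/\sqrt n$, with constants depending on $\varepsilon$. With clean labels it is $O(S\log(n)/n)$.

**Result 2: a second round can help polynomially.** Take $d=2$, $S=C\log(2n)$ with $C$ large, $\varepsilon=n^{-1/3}$ and $m=n^{2/3}$. As $n\to\infty$,
$$
\mathfrak R_{\rm ad}=O\big(n^{-1}\log^2n\big),\qquad
\mathfrak R_{\rm os}=\Omega\big(n^{-2/3}\log n\big).
$$
The lower bound covers XMW's Neyman-style validation rule combined with any estimator.

**Result 3: maximizing total Fisher information can fail.** Consider two equally likely comparison types with orthonormal features, no gold, and two annotators of capacity $n/2$. The first has error rates $0.1$ and $0.2$ on the two types. The second is uninformative.

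Evaluated at $\theta=0$, XMW's population routing objective spends all of the first annotator's capacity on the first type. The second coordinate of $\theta^*$ is then unidentified, so the worst-case regret is bounded away from zero. By (7), the minimax regret is $O(S/\sqrt n)$.

## 6 Discussion

Program (3) describes both the limit of every annotation procedure and, through its dual, a design that nearly attains that limit. Under the Bradley–Terry model, a second round can improve the regret polynomially. Further rounds improve it by at most logarithmic factors.

Several limitations remain. Theorem 1 has a gap of order $\log(nS)$ for large $S$, and $\log(nS)\log(2n)$ in general. The noise rates are known, so we do not account for the gold labels needed to estimate them. The final fit is convex, but the pilot searches a net of exponential size, and we do not give a polynomial-time replacement. Finally, the lower bounds concern outputs in the linear DPO class and need not hold for predictors outside it.

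## A Related Work

**Preference optimization with noisy labels.** The model and regret criterion come from XMW. Their Theorem 2 uses the true posterior and an appendix assumption that is not included in the version available to us. We use neither. Because their estimator has access to $\eta$, our lower bounds do not apply to it.

For a constant known flip rate, Chowdhury et al. (2024) bound a parameter error by a term of order $(1-2\varepsilon)^{-1}\sqrt{d/n}$ divided by the minimum sigmoid slope. That slope has order $e^{-S}$ here. Weng et al. (2026) obtain fast rates in squared total variation under randomized response, and their policy guarantee retains an exponential factor in the reward range. Song et al. (2020) compare likelihood and convex estimators under class-conditional noise. For clean logistic regret, Corollary 2 identifies when an exponential factor is necessary and what replaces it otherwise.

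**Design with imperfect supervision.** Dong et al. (2026) derive asymptotically efficient allocations between gold labels and preferences. Du et al. (2026) prove local asymptotic minimax bounds for preference learning with biased judges. These works handle nuisance estimation, which we do not. Our bounds instead hold at every sample size, need no nonsingular information matrix, and cover adaptive routing and validation.

Selecting observations that surprise a pilot is the idea of local case-control sampling (Fithian and Hastie, 2014). Reserving a strong labeler for places where a weak one may err appears in Zhang and Chaudhuri (2015). Rule 2 of Section 3.3 draws on both ideas.

**Logistic regression and proof tools.** Hazan et al. (2014) show that proper logistic regression can have slow rates under misspecification. Foster et al. (2018) avoid this with improper prediction. Our hard instances are well specified.

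The upper bound uses offset processes (Liang et al., 2015), the dual Sudakov inequality, and a standard likelihood argument for Hellinger distance (Zhang, 2006). The lower bound is a weighted, multiscale version of Assouad's (1983) method.

**Summary.** The correction (2) and these general tools are known. The contribution is the characterization by (3) and (6), including the different prices of gold for adaptive and one-shot procedures.

## B Preliminary Results

We use three published facts.

**Minimax theorem** (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $\mathcal L(x,y)$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_y\mathcal L=\inf_y\max_x\mathcal L$.

**Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For a seminorm $\|\cdot\|$ on $\mathbb R^d$ and a standard Gaussian vector $G$, the Euclidean unit ball is covered by at most $\exp\{C(\mathbb E\|G\|/t)^2\}$ seminorm balls of radius $t$.

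**Symmetrization and contraction** (Ledoux and Talagrand, 1991). Let $(x_i,\varphi_i)$ be i.i.d., with $\|x_i\|_2\le1$ and $\varphi_i$ an $L_i$-Lipschitz function. Then
$$
\mathbb E\sup_{\theta\in\Theta}\sum_{i=1}^N\big[\mathbb E\varphi_i(\langle\theta,x_i\rangle)-\varphi_i(\langle\theta,x_i\rangle)\big]
\le2S\sqrt{N\,\mathbb EL_1^2}. \tag{8}
$$

Put $\psi(z)=\min\{z^2,|z|\}$, so that $\psi(z/2)\ge\psi(z)/4$. Under Assumption 3, write $\Delta=u_\theta-u_{\theta^*}$. Then
$$
\operatorname{kl}_\theta=\Phi(u_{\theta^*}+\Delta)-\Phi(u_{\theta^*})-\eta\Delta,
\qquad \operatorname{Reg}(\theta)=\mathbb E\operatorname{kl}_\theta(Z).
$$
The first expression is a 1-Lipschitz function of $\Delta$. Integrating $\Phi''(u_{\theta^*}+z)\ge se^{-|z|}$ twice gives $\operatorname{kl}_\theta\ge s(e^{-|\Delta|}+|\Delta|-1)$. Consequently,
$$
s\,\psi(\Delta)/3\le\operatorname{kl}_\theta\le2S. \tag{9}
$$
We also have $s\ge e^{-S}/4$.

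### B.1 Proof of Proposition 1

For finite $\nu_a$, the function $y\mapsto yw_a(v,y)$ is the maximum of
$$
y-\frac{\nu_a y}{\nu_a+p(y)}\qquad\text{and}\qquad\frac{y\,p(y)}{\nu_a+1}.
$$
Both are convex. For $\nu_a=\infty$ it is zero. Thus (3) is convex. Consider
$$
\mathcal L=\mathbb Ef+\kappa\big(D/n-\mathbb E[fT_q(V,f)]\big).
$$
It is linear in $(\kappa,\kappa q)$, which ranges over a convex set. It is concave and norm-continuous, hence weakly upper semicontinuous, on the weakly compact set $\{0\le f\le S\}\subset L^2(\mu)$.

The infimum over $(\kappa,q)$ equals $\mathbb Ef$ for feasible $f$, and $-\infty$ otherwise. The maximum over $f$ can be taken pointwise. The minimax theorem gives (5). ∎

The same proof, applied to (6), gives
$$
\Gamma_\infty=\inf_{\kappa>0,\ q\in\mathcal Q_{\rm ad}}
\Big\{\frac{\kappa S^2}{n}+\mathbb E\max_{0\le y\le S}\big(y-\kappa y^2U_q(V)\big)\Big\}. \tag{10}
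$$

### B.2 An offset inequality

**Lemma 1.** *Fix $x_1,\dots,x_N$ in the unit ball, with $N\le n$, and 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$. Let $\xi_i$ be independent and centered, with $|\xi_i|\le H$ and $\mathbb E\xi_i^2\le Hs_i$. Put*
$$
\mathcal Z=\big\{(\varphi_i(\langle\vartheta,x_i\rangle))_{i\le N}:\|\vartheta\|_2\le2S\big\}.
$$
*Then*
$$
\mathbb E\sup_{z\in\mathcal Z}\sum_i\big[\xi_iz_i-s_i\psi(z_i)\big]\le CHD\Lambda.
$$

*Proof.* Let $\mathcal C$ be a finite set of vectors with $\lambda H\|\mathbf c\|_\infty\le1$ for all $\mathbf c\in\mathcal C$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$, followed by Jensen's inequality, gives
$$
\mathbb E\max_{\mathbf c\in\mathcal C}\sum_i(\xi_ic_i-\lambda Hs_ic_i^2)\le\lambda^{-1}\log|\mathcal C|. \tag{11}
$$

By a volume bound, the sup-norm entropy of $\mathcal Z$ at scale $t$ is at most $d\log(1+4S/t)$. By dual Sudakov for the seminorm $\max_i|\langle\cdot,x_i\rangle|$, it is also at most $C(S/t)^2\log(2N)$. For $t\ge1/N$ it is therefore at most $C\Lambda\min\{d,S^2/t^2\}$.

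For $z\in\mathcal Z$, take a cover point within $t$ of $z$ and set to zero its coordinates of absolute value at most $2t$. Call the result $z^t$. Then
$$
|z_i^t-z_i|\le3t,\qquad |z_i^t|\le2|z_i|\,\mathbf 1\{|z_i|>t\}.
$$
In particular, $z^t=0$ for $t\ge2S$. With $t_j=2^j$, we obtain the finite decomposition
$$
z=\sum_{j\ge0}\mathbf c^j+\mathbf c^\circ+(z-z^{1/N}),\qquad
\mathbf c^j=z^{t_j}-z^{t_{j+1}},\quad \mathbf c^\circ=z^{1/N}-z^1.
$$
Here $|c_i^j|\le9t_j\mathbf 1\{|z_i|>t_j\}$ and $|c_i^\circ|\le\min\{6,4|z_i|\}$. Set $\lambda_j=1/(324Ht_j)$ and $\lambda_\circ=1/(72H)$. Then
$$
\sum_j\lambda_jH(c_i^j)^2\le\frac14\sum_jt_j\mathbf 1\{t_j<|z_i|\}\le\frac{\psi(z_i)}2,
\qquad
\lambda_\circ H(c_i^\circ)^2\le\frac{\psi(z_i)}2.
$$
Apply (11) to each family of increments. The remainder $z-z^{1/N}$ contributes at most $3H$. The total is at most
$$
CH\Lambda\Big(d+\sum_{j\ge0}\min\{dt_j,S^2/t_j\}\Big)\le CH\Lambda(d+S\sqrt d).\qquad∎
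$$

## C Proofs of the Upper Bounds

### C.1 Proof of Proposition 2

All three rules are unbiased and satisfy $|\widehat Y-\eta|\le2$. For rule 2, unbiasedness follows from $\mathbb P(\widetilde Y\ne b\mid Y\ne b,O)=1-\varepsilon$. The capacities are met because at most $2N\le n$ comparisons are assigned according to $q$.

Rule 1 has variance $s$ and gold cost $1\le64\varepsilon$. Under the other rules, $\varepsilon<1/64$, so $\nu(\varepsilon)\le2\varepsilon$.

**No pilot.** If $m<8M$, take $\chi_0=2\varepsilon$ on calibrated channels and zero elsewhere. Then $N\mathbb E\chi_0\le2m\le Cd\Lambda$. The expected gold cost is at most $64Nm/n\le m$.

**Accuracy of the pilot.** Suppose $m\ge8M$. Let $P_\theta$ be the law of $\widetilde Y$ given $O$, and put
$$
h_\theta^2(O)=\frac12\sum_{y=0}^1\Big(\sqrt{P_\theta(y)}-\sqrt{P_{\theta^*}(y)}\Big)^2,
$$
with value zero for skipped comparisons. The pilot log-likelihood $L$ satisfies
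$$
\mathbb E\,e^{(L(\theta)-L(\theta^*))/2}=(1-\mathbb E_Oh_\theta^2)^N\le e^{-N\mathbb E_Oh_\theta^2}.
$$
Each summand of $L$ is 1-Lipschitz in $\theta$, so the pilot $\tilde\theta$ has $L(\tilde\theta)\ge L(\theta^*)-1$. Summing over the net gives
$$
\mathbb E\exp\{N\,\mathbb E_Oh_{\tilde\theta}^2-1/2\}\le|\mathcal N|.
$$
Write $h=h_{\tilde\theta}$. Jensen's inequality yields $N\,\mathbb Eh^2\le M$. Also, for each label $y$,
$$
P_{\theta^*}(y)\le2\widehat P(y)+4h^2,\qquad
\widehat P(y)\le2P_{\theta^*}(y)+4h^2. \tag{12}
$$

**Rule 2.** By (12), the validation probability is at most $16\varepsilon+4h^2$. With $\eta_b=\mathbb P(Y\ne b\mid Z)$, the variance is
$$
\frac{\eta_b}{1-\varepsilon}-\eta_b^2\le s+2\varepsilon\eta_b.
$$
If $\eta_b\le1/2$, then $\eta_b\le2s$, and the variance is at most $2s$. Otherwise the validation probability exceeds $1/2$. This forces $h^2>1/16>2\varepsilon$, and the variance is at most $s+h^2$.

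**Rule 3.** Both labels have fitted probability above $8\varepsilon$, while one has true probability at most $\varepsilon+2s$. By (12), $6\varepsilon\le4s+4h^2$. Hence $s+\nu(\varepsilon)\le3s+2h^2$.

We may therefore take $\chi_0=2h^2$. The expected gold cost is at most $64Nm/n+4M\le m$. ∎

### C.2 Proof of Proposition 3

Write $k_i(\theta)=\operatorname{kl}_\theta(Z_i)$ and $\Delta_i(\theta)=\langle\theta-\theta^*,x_i\rangle$.

**Empirical regret.** Optimality in (1) gives $\sum_iW_ik_i(\hat\theta)\le\sum_i\xi_i\Delta_i(\hat\theta)$. By (9),
$$
\sum_iW_ik_i(\hat\theta)\le\sup_{\theta\in\Theta}\sum_i\big[2\xi_i\Delta_i(\theta)-W_is(Z_i)\psi(\Delta_i(\theta))/3\big].
$$
Condition on $O_1,\dots,O_N$. On indices satisfying both (a) and $\chi\le Ws$, apply Lemma 1 to the variables $2\xi_i$, with $s_i=W_is(Z_i)/3$, $H=72$ and $\varphi_i$ the identity.

On the remaining indices, $\mathbb E[\xi_i^2\mid O_i]\le6\chi(O_i)$. Their contribution is at most $4S\|\sum\xi_ix_i\|_2$, whose mean is at most $4S\sqrt{6N\mathbb E\chi}$. Thus
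$$
\mathbb E\sum_iW_ik_i(\hat\theta)\le C\big(D\Lambda+S\sqrt{N\mathbb E\chi}\big). \tag{13}
$$

**Population regret.** Let $G_i(\theta)=W_ik_i(\theta)\mathbf 1\{O_i\text{ satisfies (a)}\}$. Introduce independent copies $G_i'$ and Rademacher signs $\varsigma_i$. Symmetrizing the identity
$$
G_i'-2G_i=\tfrac32(G_i'-G_i)-\tfrac12(G_i'+G_i)
$$
gives
$$
\mathbb E\sup_\theta\Big[N\,\mathbb EG_1(\theta)-2\sum_iG_i(\theta)\Big]
\le\mathbb E\sup_\theta\sum_i(3\varsigma_i-1)G_i(\theta)\le CD\Lambda.
$$
The last step is Lemma 1, applied conditionally to the indices satisfying (a). The variables are $3\varsigma_iW_i$, with $s_i=W_i$ and $H=9$, and $\varphi_i$ is $k_i$ viewed as a function of $\Delta_i$. We also used $\psi(k_i)\le k_i$.

Where (a) fails, $W^2\le\chi$. By (8), the expected supremum of the population sum minus the empirical sum for this part is at most $2S\sqrt{N\mathbb E\chi}$. Adding the two parts and using (13) proves the claim. ∎

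### C.3 Upper bound in Theorem 1

The output $0$ has regret at most $\log2$. By (4), it suffices to consider $n\ge128$ and prove the bound $C\Lambda\Gamma_\bullet$.

The definition of $f_*$ gives
$$
2\kappa f_*T_q(V,f_*)\le f_*,\qquad
2\kappa T_q(V,f_*)\ge1\ \text{ whenever }f_*<S. \tag{14}
$$
Taking $y=f_*$ in (5) shows that $\kappa D/n\le2\Gamma_\bullet$ and $\mathbb Ef_*\le4\Gamma_\bullet$.

We check the conditions of Proposition 3 conditionally on the pilot. Write $p=p(f_*)=e^{-S}+b_*$, where $b_*=Df_*/S^2$. For the one-shot procedure, the budgets are immediate and $\chi_0=0$.

- In a plain channel with $p\le1$, we have $W\le1$ and $|\xi|\le W(1+\sqrt{\nu_A})\le1+\sqrt p/2\le2$. Since $W\nu_A\le p$ and $e^{-S}\le4s$, we get $\mathbb E[\xi^2\mid O]\le5Ws+Wb_*$.
- In a calibrated channel with $p\le1$, we have $W=1$, $|\xi|\le2$ and $\mathbb E[\xi^2\mid O]\le3s+\chi_0$.
- If $p>1$, then $p\le2b_*$. In either kind of channel, $W^2+\mathbb E[\xi^2\mid O]\le5W^2(1+\nu_A)=5Wp\le10Wb_*$.

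So $\chi=10Wb_*+\chi_0$ is admissible. Since $\mathbb E[W\mid Z]=T_q(V,f_*)$, (14) and Proposition 2 give
$$
N\,\mathbb E\chi\le\frac{5ND\,\mathbb Ef_*}{\kappa S^2}+Cd\Lambda.
$$
Apply Proposition 3, average over the pilot using Jensen's inequality, and use $2\sqrt{ab}\le a+b$:
$$
N\,\mathbb E[W\operatorname{kl}_{\hat\theta}]\le C\big(D\Lambda+N\,\mathbb Ef_*/\kappa\big).
$$
Finally, (9) and (14) give
$$
\mathbb E\operatorname{Reg}(\hat\theta)
\le2\kappa\,\mathbb E[W\operatorname{kl}_{\hat\theta}]+2S\,\mathbb P(f_*=S)
\le C\Big(\frac{\kappa D\Lambda}{n}+\mathbb Ef_*\Big)
\le C\Lambda\Gamma_\bullet.\qquad∎
$$

### C.4 Upper bound in Theorem 2

The constant $S/\sqrt n$ is feasible in (6). If $n<128$ or $\Gamma_\infty>1$, the output $0$ therefore suffices.

Otherwise, choose $(\kappa,q)$ with objective at most $2\Gamma_\infty$ in (10), and set
$$
f_*=\min\Big\{S,\frac1{2\kappa U_q}\Big\},\qquad W=\frac{2\kappa f_*}{1+\nu_A}.
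$$
Then $\kappa S^2/n\le2\Gamma_\infty$ and $\mathbb Ef_*\le4\Gamma_\infty$.

Fit (1) without a pilot, using rules 1 and 3 in calibrated channels. This is a one-shot procedure with expected gold cost at most $64Nm/n\le m$. Its pseudo-labels are unbiased for every $\eta$.

The mean weight $\mathbb E[W\mid Z]$ lies in $[0,1]$ and equals one unless $f_*=S$. Thus weighted and clean risk differences between any two points of $\Theta$ differ by at most $2S\,\mathbb P(f_*=S)\le2\mathbb Ef_*$.

Each summand of (1) is Lipschitz in the score, with constant $L=W(1+|\widehat Y-\eta|)$. Moreover,
$$
\mathbb EL^2\le10\,\mathbb E[W^2(1+\nu_A)]\le20\kappa\,\mathbb Ef_*.
$$
Empirical optimality and (8) now give
$$
\mathbb E\operatorname{Reg}(\hat\theta)\le2\mathbb Ef_*+2S\sqrt{20\kappa\,\mathbb Ef_*/N}\le C\Gamma_\infty.\qquad∎
$$

## D Proofs of the Lower Bounds

We first prove the lower bound in Theorem 1. Average a maximizer of (3) with the feasible constant $\rho(n)/2$. This gives a feasible $f$ with
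$$
\mathbb Ef\ge\Gamma_\bullet/2,\qquad f\ge S/(4n).
$$
Let $c_0=2^{-14}$. Set $t=S/4$ if $S\ge\frac85\log(8n/c_0)$, and $t=1$ otherwise. In both cases $1\le t\le S/4$. Put
$$
g=c_0(t/S)f.
$$
We show that $\mathfrak R_\bullet\ge c\min\{1,\mathbb Eg\}$, which implies both stated lower bounds.

### D.1 The hard instances

Choose $J\ge0$ with $2\cdot4^J\le d<8\cdot4^J$. Let $\delta_j=t2^{-j-1}$ for $0\le j\le J$, so that $\delta_J^2\le2t^2/d$.

Let $j(v)$ be the largest $j\le J$ with $g(v)\le\psi(\delta_j)/4$. It exists because $g\le c_0t$ and $\psi(\delta_0)\ge t/4$. Define
$$
r_0=e^{-S+3t/2},\qquad
r(v)=\max\Big\{r_0,\frac{g(v)}{\psi(\delta_{j(v)})}\Big\}\le\frac14.
$$
Define $\delta(v)\in(0,\delta_{j(v)}]$ by $r\psi(\delta)=g$, and put $o(v)=\log\frac r{1-r}-\delta$. Then
$$
\delta\le|o|\le\log(1/r)+\delta\le S-t. \tag{15}
$$

Let $a_j=\mathbb E[g\,\mathbf 1\{j(V)=j\}]/\mathbb Eg$. Create $d_j=\lceil4^ja_j\rceil$ *cells* at scale $j$, and give each such cell $\ell$ the weight $\alpha_\ell=a_j/d_j\le4^{-j}$. These weights sum to one. Moreover,
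$$
\sum_jd_j<4^J+J+1\le d,\qquad
\sum_jd_j\delta_j^2\le\frac{t^2}4\Big(1+\frac43\Big)\le t^2.
$$
We can therefore give each cell its own coordinate vector $\mathbf e_\ell$ and keep one further vector $\mathbf e_0$.

Put $\theta_0=\sqrt{S(S-t)}$. To generate $Z$, first draw $V\sim\mu$. With probability $1/2$, the comparison is an *anchor*, with $x=\mathbf e_0/\theta_0$. Otherwise, draw a uniform cell $\ell$ at scale $j(V)$ and an independent uniform sign $\zeta$, and set
$$
x=\frac{o(V)}{\theta_0}\mathbf e_0+\zeta\,\frac{\delta(V)}{\delta_{j(V)}}\sqrt{\frac tS}\;\mathbf e_\ell.
$$
For a sign vector $\omega$, let $\theta^\omega$ have coordinate $\theta_0$ on $\mathbf e_0$, and coordinate $\omega_\ell\delta_j\sqrt{S/t}$ on each cell at scale $j$.

The preceding bounds give $\|x\|_2\le1$ and $\|\theta^\omega\|_2\le S$. The true score is $1$ on anchors and $o+\zeta\omega_\ell\delta$ in cell $\ell$. The law of $Z$ does not depend on $\omega$.

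### D.2 Sign errors cause regret

Call cell $\ell$ *missed* if $\omega_\ell\hat\theta_\ell\le0$. Let $\tau=\hat\theta_0/\theta_0-1$. By (9), the anchors give $\operatorname{Reg}(\hat\theta)\ge\psi(\tau)/32$.

Consider a comparison in a missed cell with $\zeta=\omega_\ell$. It has $\eta=r$, and its signed score error is at most $\tau o-\delta$. If $|\tau o|\le\delta/2$, then (9) gives
$$
\operatorname{kl}_{\hat\theta}\ge\tfrac13\cdot\tfrac34r\cdot\psi(\delta/2)\ge g/16.
$$
Otherwise,
$$
\psi(\tau)\ge\frac{\delta^2}{4o^2}\ge\frac{\min\{1,g\}}{16}.
$$
To verify the last inequality, use (15). If $\delta\ge\log(1/r)$, then $|o|\le2\delta$. If $\delta<\log(1/r)$, then $o^2\le4\log^2(1/r)\le4/r$, and $r\delta^2\ge g$.

Thus either $\psi(\tau)\ge1/16$, or $\operatorname{kl}_{\hat\theta}+\psi(\tau)\ge g/16$ on all the comparisons just considered. The integral of $g$ over cell $\ell$ with $\zeta=\omega_\ell$ is $\alpha_\ell\mathbb Eg/4$. In both cases,
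$$
\operatorname{Reg}(\hat\theta)\ge c\min\{1,\mathbb Eg\}\sum_\ell\alpha_\ell\mathbf 1\{\ell\text{ is missed}\}. \tag{16}
$$

### D.3 Information available to a procedure

Fix a procedure, and let $\mathbb P_\omega$ be the law of its transcript. Let $\mathbb P_\omega^\ell$ be the law when $\eta$ is replaced by $r(V)$ throughout cell $\ell$. This reference law does not depend on $\omega_\ell$. It need not satisfy Assumption 3, and we impose no budget under it.

Put
$$
\iota(v)=\frac r{1-r}\min\{1,2\delta\}^2.
$$
In cell $\ell$, the true log-odds are below the reference log-odds by either $0$ or $2\delta$. Since $\log\sigma$ is 1-Lipschitz, $0\le r-\eta\le r\min\{1,2\delta\}$. Bounding KL divergence by $\chi^2$ divergence gives three facts.

1. A noisy label from annotator $k$ has divergence at most
$$
\frac{(r-\eta)^2}{\nu_{k0}+r(1-r)}\le\iota\,\frac r{\nu_{k0}+r}.
$$
2. A clean label has divergence at most $\iota$. By the chain rule, the divergence of $Y$ given $\widetilde Y$, averaged over $\widetilde Y$, is also at most $\iota$.
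3. For each value of $\widetilde Y$, the divergence of $Y$ given $\widetilde Y$ is at most $\iota/\varepsilon_k$. Indeed, the reference posterior odds are at most $r/\{(1-r)\varepsilon_k\}$, and the posterior log-odds still differ by $0$ or $2\delta$. When $\varepsilon_k=0$, this divergence is zero.

Let $E_{ik}$ be the event that comparison $i$ is routed to annotator $k$. Let $F_{ik}\subset E_{ik}$ be the event that it is also validated. For an adaptive procedure, define
$$
q_{k1}(v)=\frac1n\sum_i\min\Big\{\mathbb P_\omega(E_{ik}\mid V_i=v),\ \frac{\mathbb P_\omega(F_{ik}\mid V_i=v)}{\varepsilon_k}\Big\},
$$
where the second entry is $+\infty$ if $\varepsilon_k=0$. For a one-shot procedure, define instead
$$
q_{k1}(v)=\frac1n\sum_i\mathbb E\Big[\mathbf 1_{E_{ik}}\frac{\pi_i(0)+\pi_i(1)}2\ \Big|\ V_i=v\Big].
$$
In both cases, set $q_{k0}(v)=n^{-1}\sum_i\mathbb P_\omega(E_{ik}\mid V_i=v)-q_{k1}(v)$.

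Then $q\in\mathcal Q_\bullet$. In the adaptive case this follows from the budgets under $\mathbb P_\omega$. In the one-shot case, the gold constraint follows from the budget at $\theta^*=0$ with the same law of $Z$, where every noisy label is a fair coin.

Apply the chain rule to the transcript, conditionally on the comparisons. Actions contribute nothing, because their conditional laws given the past agree under both measures. Noisy labels contribute according to fact 1.

Each comparison is routed before any of its labels is seen. Fact 2 therefore bounds its expected gold contribution by $\iota$ times its routing probability. Fact 3 bounds the same contribution by $\iota/\varepsilon_k$ times its validation probability. For a one-shot procedure, use fact 2 and $\max_y\pi_i(y)\le\pi_i(0)+\pi_i(1)$. Since $\alpha_\ell\le4^{-j}$, both cases give
$$
\sum_\ell\alpha_\ell\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\omega^\ell)
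\le3n\,\mathbb E\Big[4^{-j(V)}\iota\sum_aq_a\frac r{\nu_a+r}\Big]
\le66\,n\,\mathbb E\sum_aq_aI_a, \tag{17}
$$
where, with $j=j(V)$,
$$
I_a=\frac{\delta_j^2}{t^2}\min\{1,\delta^2\}\frac{r^2}{\nu_a+r}.
$$

### D.4 Comparison with the design program

We claim that
$$
I_a\le20c_0\,f\,w_a(V,f)/D. \tag{18}
$$
Write $b=Df/S^2\le p(f)$, and note that $\delta_j^2\min\{1,\delta^2\}\le\psi(\delta_j)^2$.

**Case $j<J$.** Maximality of $j$ gives $\psi(\delta_j)\le16g$. Since $r^2/(\nu_a+r)\le1/(\nu_a+1)$,
$$
I_a\le\frac{256c_0^2f^2}{S^2(1+\nu_a)}. \tag{19}
$$
This implies (18), because $w_a\ge b/(1+\nu_a)$.

For the other two cases, $\delta_J^2\le2t^2/d$ and $t\le S/4$ give
$$
\frac g{\psi(\delta_J)}\ge\frac{c_0f}{S^2}\max\{2d,\ S\sqrt{d/2}\}\ge\frac{c_0b}2. \tag{20}
$$

**Case $j=J$ and $r=g/\psi(\delta_J)$.** Here $\delta=\delta_J$. By (20),
$$
I_a=\frac{c_0^2f^2}{S^2(\nu_a+r)}\le2c_0\frac fD\frac b{\nu_a+b}\le2c_0\frac{fw_a}D.
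$$

**Case $j=J$ and $r=r_0>g/\psi(\delta_J)$.** We have $b\ge1/(4n)$. By (20), this case cannot occur when $S\ge\frac85\log(8n/c_0)$, since then $r_0=e^{-5S/8}\le c_0/(8n)$. Hence $t=1$ and $r_0\le5p(f)$. Using $\min\{1,\delta^2\}\le\psi(\delta)$ and $D\le2Sd$,
$$
I_a\le\frac{2g}d\,\frac{r_0}{\nu_a+r_0}\le20c_0\frac{fw_a}D.
$$

This proves (18). Since $f$ is feasible in (3), (17) gives, for every $\omega$,
$$
\sum_\ell\alpha_\ell\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_\omega^\ell)\le1320c_0<1/8. \tag{21}
$$

### D.5 Completing the proofs

**Theorem 1.** Draw $\omega$ uniformly. Under $\mathbb P_\omega^\ell$, the transcript is independent of $\omega_\ell$, so cell $\ell$ is missed with average probability at least $1/2$. Pinsker's inequality, Jensen's inequality and (21) yield
$$
\mathbb E_\omega\sum_\ell\alpha_\ell\,\mathbb P_\omega(\ell\text{ is missed})\ge\frac12-\sqrt{\frac1{16}}=\frac14.
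$$
By (16), some $\omega$ has expected regret at least $c\min\{1,\mathbb Eg\}$. ∎

**Theorem 2.** Average a maximizer of (6) with the feasible constant $S/\sqrt n$. The resulting feasible $f$ is bounded away from zero and satisfies $\mathbb Ef\ge\Gamma_\infty/2$.

Run the same construction with $t=S/4$, taking $d$ so large that $j(v)<J$ for every $v$. Only the first case of Section D.4 occurs. Equations (17) and (19), together with feasibility in (6), bound the weighted divergence by $66\cdot256c_0^2<1/8$.

The preceding argument gives regret at least $c\min\{1,\Gamma_\infty\}$ for every adaptive procedure, and hence for every one-shot procedure. These Bradley–Terry instances belong to the class of arbitrary preferences, which completes the proof. ∎
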